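\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsfonts,amsmath,amssymb}

\newcommand{\HH}{{\mathcal H}}
\newcommand{\II}{{\mathcal I}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gd}{{\gamma\delta}}
\newcommand{\ox}{\overline x}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\LARGE\bf A short proof of the signal injection expansion for
Permanent-Magnet Synchronous Motors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A high-frequency voltage applied to a Permanent-Magnet Synchronous Motor
creates a ripple from which the rotor position can be estimated. Jebai,
Malrait, Martin and Rouchon described this ripple by second-order averaging,
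with an error of order $1/\Omega^2$ in the injection pulsation~$\Omega$. We
prove their expansion without averaging theory: three uses of the product
rule reduce it to Gronwall's inequality for a linear equation. The proof
holds on any bounded time interval, for a $C^2$ closed loop and matched
initial conditions. The waveform may be discontinuous, and its amplitude may
depend on the state and on time.
\end{abstract}

\section{Introduction}
When a Permanent-Magnet Synchronous Motor (PMSM) runs slowly, its currents
carry little information about the rotor position. Drives without a position
sensor therefore add a fast periodic voltage to the control and read the
position in the current ripple~\cite{JL,CL}. Jebai, Malrait, Martin and
Rouchon~\cite{JMMR} justified this practice for a saturated motor under a
general control law. Their main result, equations (25)--(29) of the arXiv
version, says that up to $\OO(1/\Omega^2)$ an injection at
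pulsation~$\Omega$ only adds an explicit ripple to the flux.

Their proof computes the second-order averaged system and then invokes the
second-order averaging theorem with slow time
dependence~\cite[sections~2.9 and~3.3]{SVM}. Combes \emph{et al.}~\cite{C}
take the same route for control-affine systems, and reach unbounded time
intervals under exponential stability. Later work such as~\cite{Yi} builds
on their result. Surroop \emph{et al.}~\cite{S} write out the averaging
argument in order to extend it to pulse-width modulation.

We give here a direct proof, which needs no averaged vector field, no change
of coordinates to invert, and no lemma on oscillatory integrals. The
deviation caused by the injection is viewed as the response of the
linearized closed loop to a forcing term, whose amplitude is kept along the
true trajectory. An explicit correction then cancels this forcing up to
$\OO(1/\Omega^2)$.

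The ingredients are classical, and only their arrangement into a short proof
is claimed. The correction amounts to two integrations by parts along the
true trajectory. This device is standard for Lie bracket
approximations~\cite{KJ,D,Su}, and a related one is used for stability
analysis in~\cite{KFM}. Morosi and Pizzocchero~\cite{MP} combine it with the
linearized averaged equation to get computable error bounds in first-order
averaging. The two cancellations we rely on are those that make the
second-order averaged field vanish in~\cite{JMMR}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:inj} states and
proves the expansion, and deduces the current ripple.
Section~\ref{sec:disc} compares the proof with the earlier ones, then adapts
it to less regular data and, under a stability assumption, to unbounded time
intervals.

\section{Model of the saturated PMSM}\label{sec:model}

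\subsection{Notations and standard facts}
As in~\cite{JMMR}, a double subscript denotes a vector of~$\mathbb R^2$,
$M_\mu$ is the matrix of the rotation by the angle~$\mu$, and
$\KK:=M_{\pi/2}$. We set $\eps:=1/\Omega$. A quantity is $\OO(\eps^k)$ if
its norm is at most $C\eps^k$ for small~$\eps$, with $C$ independent of
$\eps$ and of time.

Solutions of differential equations are absolutely continuous, and relations
involving time derivatives hold almost everywhere. We use two textbook
facts, see e.g.~\cite[chapter~I]{H}:
\begin{itemize}
\item Suppose the right-hand side is measurable in time and, on each compact
set of states, bounded and Lipschitz in the state with bounds integrable in
time. Then solutions exist, are unique, depend continuously on the initial
state, and can be continued while they remain in a compact subset of the
domain.
\item If $\dot w=P(t)w+r(t)$ with $\norm{P}\le\ell$, then by Gronwall's
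inequality
\begin{equation}\label{eq:gronwall}
\norm{w(t)}\le\exp(\ell t)\Bigl(\norm{w(0)}+\int_0^t\norm{r(s)}\,ds\Bigr).
\end{equation}
\end{itemize}

\subsection{Motor and control law}
In the $\gamma-\delta$ frame, whose angle $\theta_c$ is set by the
controller, the model of~\cite{JMMR} is
\begin{align}
\label{eq:m1}\dot\phi_\gd&=u_\gd-Ri_\gd-\omega_c\KK\phi_\gd
-\omega\KK M_{\theta-\theta_c}\phi_m\\
\frac{J}{n^2}\dot\omega&=\frac32i_\gd^T\KK
(\phi_\gd+M_{\theta-\theta_c}\phi_m)-\frac{\tau_L(t)}{n}\\
\dot\theta&=\omega\\
\label{eq:i}i_\gd&=M_{\theta-\theta_c}\II_{dq}
(M_{\theta-\theta_c}^T\phi_\gd).
\end{align}
Here $\phi_\gd,u_\gd,i_\gd$ are the flux due to the current, the voltage and
the current; $\omega,\theta$ are the rotor speed and angle; $\tau_L$ is the
load torque; $R,J,n$ and the magnet flux $\phi_m$ are constants. Saturation
enters through the magnetic energy~$\HH$, whose gradient is~$\II_{dq}$. No
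particular form of $\HH$ is needed.

The controller has an internal state $\eta$ and measures
$i_{\alpha\beta}=M_{\theta_c}i_\gd$. With the injected voltage included, it
reads
\begin{align}
\dot\theta_c&=\omega_c:=\Omega_c(i_{\alpha\beta},\theta_c,\eta,t)\\
\dot\eta&=a(i_{\alpha\beta},\theta_c,\eta,t)\\
\notag u_\gd&=\mathcal U_\gd(i_{\alpha\beta},\theta_c,\eta,t)\\
\label{eq:u}&\quad+\widetilde u_\gd(i_{\alpha\beta},\theta_c,\eta,t)
f(\Omega t).
\end{align}
The waveform $f$ is scalar, measurable, bounded, $2\pi$-periodic and of zero
mean. Let $F$ be its zero-mean primitive and $G$ a primitive of~$F$. Both
are periodic, hence bounded.

\section{Effect of high frequency voltage injection}\label{sec:inj}

\subsection{The expansion}
The state of the closed loop \eqref{eq:m1}--\eqref{eq:u} is
$x:=(\phi_\gd,\omega,\theta,\theta_c,\eta)$; it ranges over an open set $X$
where the equations are defined. A bar denotes a \emph{nominal} solution,
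that is, a solution of the same equations with $f$ replaced by~$0$.

\begin{theorem}[the expansion of~\cite{JMMR}]\label{th:main}
Let $\HH$ be $C^3$ and let
$\Omega_c,a,\mathcal U_\gd,\widetilde u_\gd,\tau_L$ be~$C^2$. Let $\ox$ be a
nominal solution on a bounded interval $[0,t_f]$; it may depend on~$\Omega$,
provided it stays in a fixed compact set $X_0\subset X$. Suppose the
solution $x$ of \eqref{eq:m1}--\eqref{eq:u} satisfies at $t=0$
\begin{align}
\label{eq:r1}\phi_\gd&=\overline\phi_\gd
+\frac{\widetilde u_\gd}{\Omega}F(\Omega t)
+\OO\Bigl(\frac1{\Omega^2}\Bigr)\\
\label{eq:r2}(\omega,\theta,\theta_c,\eta)&=
(\overline\omega,\overline\theta,\overline\theta_c,\overline\eta)
+\OO\Bigl(\frac1{\Omega^2}\Bigr),
\end{align}
with $\widetilde u_\gd$ evaluated along~$\ox$. Then for $\Omega$ large
enough $x$ is defined on $[0,t_f]$, and \eqref{eq:r1}--\eqref{eq:r2} hold
uniformly on this interval.
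\end{theorem}

Thus only the flux is disturbed at order $1/\Omega$. The hypotheses are left
implicit in~\cite{JMMR}, so we comment on them:
\begin{itemize}
\item The interval $[0,t_f]$ has length $t_f/\eps$ in the fast
time~$\Omega t$. This is the time scale of the averaging theorem invoked
in~\cite{JMMR}.
\item The condition at $t=0$ is part of the conclusion, so it cannot be
dropped. It can be met for any fixed $x(0)$ whose nominal solution exists
on $[0,t_f]$: define $\ox(0)$ by subtracting
$\widetilde u_\gd F(0)/\Omega$, evaluated at $(x(0),0)$, from the flux.
Continuous dependence then provides~$X_0$.
\item Since $x-\ox=\OO(1/\Omega)$, one may equally evaluate
$\widetilde u_\gd$ along $x$ in~\eqref{eq:r1}.
\end{itemize}

\subsection{Proof of the expansion}\label{sec:proof}
With $B:=(\widetilde u_\gd,0,0,0,0)$, the two systems take the form
\begin{equation}\label{eq:sys}
\dot x=A(x,t)+B(x,t)f,\qquad\dot{\ox}=A(\ox,t),
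\end{equation}
where from now on $f,F,G$ are evaluated at~$t/\eps$. Relations
\eqref{eq:r1}--\eqref{eq:r2} become
\begin{equation}\label{eq:goal}
e:=x-\ox=\eps B(\ox,t)F+\OO(\eps^2).
\end{equation}
We show that \eqref{eq:goal} propagates from $t=0$ to $[0,t_f]$ for
arbitrary $A,B$ of class $C^2$ on $X\times[0,t_f]$.

Take $\rho>0$ such that the closed $\rho$-neighborhood $\NN$ of $X_0$ lies
in~$X$, and set $\beta:=\max_{\NN\times[0,t_f]}\norm B\cdot\max\abs F$. For
small~$\eps$ we have $\norm{e(0)}<(\beta+1)\eps\le\rho$. Let $t_1$ be the
first time at which $\norm e=(\beta+1)\eps$, or $t_f$ if there is none. Up
to that time $x$ remains in~$\NN$, so it is defined on $[0,t_1]$. We work on
this interval. The constants below depend only on $t_f$, $f$, the constant
in \eqref{eq:goal} at $t=0$, and the bounds on $\NN\times[0,t_f]$ of $A,B$
and their derivatives up to order two. In particular they do not depend
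on~$t_1$.

Define
\[
P:=\partial_xA(\ox,t),\qquad\LL v:=\dot v-Pv,\qquad b:=B(x,t),
\]
where $b$ is taken along the true solution. Since $e=\OO(\eps)$, Taylor's
formula gives $A(x,t)-A(\ox,t)=Pe+\OO(\eps^2)$, that is
\begin{equation}\label{eq:Le}
\LL e=bf+\OO(\eps^2).
\end{equation}
The chain rule gives $\LL b=p+qf$, where
\[
p:=\partial_tB+(\partial_xB)A-PB,\qquad q:=(\partial_xB)B,
\]
with $A$, $B$ and the derivatives of $B$ evaluated at $(x,t)$. Now $p,q$ are
$C^1$ functions of $(x,\ox,t)$, and $\dot x,\dot{\ox}$ are $\OO(1)$
by~\eqref{eq:sys}. Hence $p,q,\LL p,\LL q$ are all~$\OO(1)$.

The product rule $\LL(vg)=v\dot g+(\LL v)g$, for scalar~$g$, yields
\begin{align*}
\LL(\eps bF)&=bf+\eps pF+\eps qfF\\
\LL(\eps^2pG)&=\eps pF+\eps^2(\LL p)G\\
\LL(\tfrac12\eps^2qF^2)&=\eps qfF+\tfrac12\eps^2(\LL q)F^2.
\end{align*}
Subtract the first line from \eqref{eq:Le} and add the other two. The terms
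of order $1$ and $\eps$ cancel, so that
\begin{equation}\label{eq:w}
w:=e-\eps bF+\eps^2\bigl(pG+\tfrac12qF^2\bigr)
\end{equation}
satisfies
\begin{equation}\label{eq:Lw}
\dot w=Pw+\OO(\eps^2).
\end{equation}

As $b=B(\ox,t)+\OO(\eps)$, relation \eqref{eq:goal} is equivalent to
$w=\OO(\eps^2)$. This holds at $t=0$ by assumption, hence on $[0,t_1]$ by
\eqref{eq:Lw} and~\eqref{eq:gronwall}. In particular
$\norm{e(t_1)}\le\beta\eps+\OO(\eps^2)<(\beta+1)\eps$ for small~$\eps$.
Therefore $t_1=t_f$, and Theorem~\ref{th:main} is proved.
\hfill$\blacksquare$

\subsection{Position information in the currents}
By \eqref{eq:i} the current is a $C^2$ function of the state. Write
$\mu:=\overline\theta-\overline\theta_c$. Taylor's formula and
\eqref{eq:r1}--\eqref{eq:r2} give, uniformly on $[0,t_f]$,
\begin{align*}
i_\gd&=\overline i_\gd+\mathcal S\,\frac{\widetilde u_\gd}{\Omega}
F(\Omega t)+\OO\Bigl(\frac1{\Omega^2}\Bigr)\\
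\mathcal S&:=M_\mu\,D\II_{dq}(M_\mu^T\overline\phi_\gd)\,M_\mu^T.
\end{align*}
When $\II_{dq}$ is invertible we have
$M_\mu^T\overline\phi_\gd=\II_{dq}^{-1}(M_\mu^T\overline i_\gd)$, so
$\mathcal S$ depends only on $\mu$ and~$\overline i_\gd$. This is the
relation that~\cite{JMMR} solves for the rotor angle.

\section{Comparison and extensions}\label{sec:disc}

\subsection{Comparison with the proofs by averaging}
In~\cite{JMMR,C} the error estimate is delegated to~\cite{SVM}. Written out
as in~\cite[section~III-B]{S}, the averaging argument has four steps:
\begin{enumerate}
\item introduce a near-identity change of coordinates and invert it;
\item expand the vector field in the new coordinates to second order, with a
bound on the remainder;
\item bound the integral of the resulting zero-mean term by cutting time
into periods (Besjes' lemma);
\item apply Gronwall's inequality and return to the original coordinates.
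\end{enumerate}
Slow time dependence is handled by a further reduction. The modulated
signals of~\cite{S} are harder than ours and are not covered here, but all
four steps remain when that proof is specialized to~\eqref{eq:sys}.

In section~\ref{sec:proof}, equation \eqref{eq:Le} and three uses of the
product rule replace steps 1)--3), and time dependence costs only the
term~$\partial_tB$. Two choices make this possible. First, $w$ is just a
function of time, so there is nothing to invert. Second, $b$ follows the
true solution, so the forcing in \eqref{eq:Le} is exactly $bf$ and needs no
expansion. What is kept from~\cite{JMMR} is the observation that $F$ and
$fF$ have periodic primitives, namely $G$ and~$F^2/2$. For a constant
amplitude, the case used in the experiments of~\cite{JMMR}, $q$ vanishes
and \eqref{eq:w} reduces to $w=e-\eps BF-\eps^2PBG$.

\subsection{Less regular data}
The proof uses less than was assumed.

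\begin{proposition}
The result of section~\ref{sec:proof} remains true if $f$ is only integrable
over a period, and if the $C^2$ assumption is replaced by the following: $A$
is locally bounded, measurable in $t$ and differentiable in~$x$; $B$
is~$C^1$; and $\partial_xA$, $\partial_tB+(\partial_xB)A$ and
$(\partial_xB)B$ are locally Lipschitz in $(x,t)$.
\end{proposition}

\emph{Proof.} Estimate \eqref{eq:Le} needs only the Lipschitz continuity
of~$\partial_xA$. The functions $p,q$ are bounded and Lipschitz in
$(x,\ox,t)$ on $\NN\times X_0\times[0,t_f]$. Along the solutions they are
therefore absolutely continuous, with
$\norm{\LL p}+\norm{\LL q}\le C(1+\abs f)$. The same computation now gives
$\norm{\LL w}\le C'\eps^2(1+\abs f)$. This suffices in~\eqref{eq:gronwall},
because
\[
\int_0^{t_f}\abs{f(t/\eps)}\,dt\le
\Bigl(\frac{t_f}{2\pi}+\eps\Bigr)\int_0^{2\pi}\abs{f(\sigma)}\,d\sigma.
\]
The rest of the proof is unchanged.\hfill$\blacksquare$

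In particular Theorem~\ref{th:main} holds for any bounded measurable load
torque, load steps included. Indeed $\tau_L$ enters only the equation
for~$\omega$, and does so additively. It is thus absent from~$\partial_xA$,
and also from $(\partial_xB)A$ since $\widetilde u_\gd$ does not depend
on~$\omega$.

Some regularity is necessary for the general system~\eqref{eq:sys}. Consider
\[
\dot x_1=f,\qquad\dot x_2=\abs{x_1}^{1+\alpha},
\]
with $F\not\equiv0$, $\ox=0$ and $x(0)=(\eps F(0),0)$. Then $x_1=\eps F$, and
$x_2(t_f)/\eps^{1+\alpha}$ tends to $t_f$ times the mean
of~$\abs F^{1+\alpha}$. The case $0<\alpha<1$ shows that \eqref{eq:goal} can
fail when $A$ is only~$C^1$. The case $\alpha=1$ shows that the order
$\eps^2$ cannot be improved for smooth systems.

\subsection{Unbounded time intervals}
In~\cite{C} the estimate is continued to all times, near an exponentially
stable equilibrium, by restarting the averaged system on successive
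intervals. Here it is enough to replace inequality~\eqref{eq:gronwall}.

\begin{proposition}
Let $f$ be bounded and let $\ox$ be a fixed nominal solution of
\eqref{eq:sys} on $[0,\infty)$. Assume that, for some $\rho>0$, $A$ and $B$
are $C^2$ and bounded with their derivatives up to order two on the tube
$\{(\xi,t):t\ge0,\ \norm{\xi-\ox(t)}\le\rho\}$. Assume also that the
transition matrix $\Phi$ of $\dot v=Pv$ satisfies, for some $\kappa,\nu>0$,
\[
\norm{\Phi(t,s)}\le\kappa\exp\bigl(-\nu(t-s)\bigr),\qquad t\ge s\ge0.
\]
If \eqref{eq:goal} holds at $t=0$, then for small $\eps$ the solution $x$ is
defined on $[0,\infty)$ and \eqref{eq:goal} holds uniformly there.
\end{proposition}

\emph{Proof.} Repeat section~\ref{sec:proof} for an arbitrary~$t_f$, taking
all bounds on the tube. The value of $t_f$ enters the constants only
through~\eqref{eq:gronwall}. Use instead
\[
w(t)=\Phi(t,0)w(0)+\int_0^t\Phi(t,s)\,\LL w(s)\,ds.
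\]
With $\norm{\LL w}\le C\eps^2$, this gives
$\norm{w(t)}\le\kappa\norm{w(0)}+\kappa C\eps^2/\nu$. The constants and the
threshold on $\eps$ are now independent of~$t_f$.\hfill$\blacksquare$

\section{Conclusion}
On bounded time intervals, for a $C^2$ closed loop and matched initial
conditions, the expansion of Jebai, Malrait, Martin and Rouchon follows from
the linear equation \eqref{eq:Lw} for the corrected error~\eqref{eq:w}. The
same equation accommodates discontinuous loads. It also gives the expansion
for all times when the data are uniformly bounded as above and the
linearized nominal loop is uniformly exponentially stable.

\end{document}
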